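# The Price of Fundamental Cycle Bases in Cyclic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every integral cycle basis of the constraint graph yields a mixed-integer formulation of periodic event scheduling with $k$ integer variables, where $k$ is the cyclomatic number. The width of the basis counts the values that these variables may jointly take. The standard heuristics for small width only produce fundamental bases. We ask how much this restriction costs, and measure the loss per integer variable, that is, by the $k$-th root of the ratio of widths.

Over all feasible instances, the worst loss is $\log k/(\log\log k)^{1+o(1)}$. For the lower bound, we construct graphs with a narrow integral basis in which almost all cycles of every fundamental basis are long. The proof combines random walks on expanders with planar diagrams. The upper bound $O(\log k/\log\log k)$ is attained in polynomial time. It is asymptotically better than anything spanning trees can guarantee, since the best tree may lose $\Omega(\log k)$.

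## 1 Introduction and Scope

Periodic timetables are commonly computed from the periodic event scheduling problem (PESP) of Serafini and Ukovich [19]. Liebchen [12] showed that its integer variables can be attached to the cycles of any integral cycle basis. He proposed to compare bases by their *width*, the number of integer points in the box that bounds these variables, and found it to be correlated with solution times.

However, the heuristics of [12] reach only part of the class of integral bases. Spanning trees, Berger's fundamental improvement and Horton's approximation algorithm all return *fundamental* bases. Small examples show that not every integral basis is fundamental. We ask whether the difference matters: how much wider than the best integral basis can the best fundamental basis be?

**Related Work.** The literature mostly studies the linearized objective, the sum of the cycle lengths. We refer to Kavitha et al. [11] and, for recent developments, to Riccardi and Lindner [17]. Rizzi [18] proved that minimizing this sum over fundamental bases is APX-hard, and approximated it within $O(\log n)$ on $n$ vertices. For spanning trees, the corresponding logarithmic bound is the stretch conjecture of Alon et al. [2], recently settled by Hajiaghayi [10].

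The width is a product, and it behaves differently. A few very long cycles can dominate a sum, whereas a large loss per variable requires many long cycles. Bortoletto, Lindner and Masing [7] bound the width from below in terms of the number of spanning trees. Balacheff, Karam and Parlier [5] study length products of homology bases. We know of no earlier worst-case comparison of the widths of the classes of cycle bases, and of no sublogarithmic guarantee per variable.

Closest in spirit to our lower bound is the work of Bursics, Grebík and Vidnyánszky [8], which followed the counterexample to the fixed price conjecture [16]. They show that the cost of a measured equivalence relation cannot always be approached by subgraphs of a given generating graph. We need a finite and quantitative phenomenon of this kind, and do not use their result. Bounding numbers of generators by small cancellation goes back to Arzhantseva and Ol'shanskii [4]. Our peeling argument follows the analysis of stopping sets in coding theory [9].

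**Contribution and Scope.** For feasible instances with cyclomatic number $k$, we obtain the following bounds on the worst-case loss per variable against the narrowest integral basis.

| Basis | Lower bound | Upper bound |
|---|---|---|
| best spanning tree | $\Omega(\log k)$ | $O(\log k)$, using [10] |
| fundamental improvement, any tree and any order | as in the next row | $O(\log k)$ |
| best fundamental basis | $\Omega\left(\dfrac{\log k}{\log\log k\,(\log\log\log k)^3}\right)$ | $O\left(\dfrac{\log k}{\log\log k}\right)$ |

The last row is the main result (Theorems 1 and 3). Its two bounds differ by a factor $(\log\log\log k)^3$, which we do not remove. All upper bounds hold even against arbitrary directed cycle bases. The results are asymptotic statements on widths, and we make no claim on the running times of solvers.

## 2 Periodic Scheduling and the Width of Cycle Bases

A PESP instance consists of a connected digraph $D=(V,A)$, bounds $\ell\le u$ on the arcs, and a period $T$. It is *feasible* if there are $\pi\in\mathbb R^V$ and $p\in\mathbb Z^A$ with $\ell_{ij}\le\pi_j-\pi_i+Tp_{ij}\le u_{ij}$ for all arcs. We scale to $T=1$, and call $d_a=u_a-\ell_a$ the *span* of the arc $a$. Parallel arcs are allowed.

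Cycles are simple, and may use arcs in either direction. For a cycle $C$ with forward arcs $C^+$ and backward arcs $C^-$, summing the constraints gives Odijk's bounds [15]
$$a_C:=\lceil \ell(C^+)-u(C^-)\rceil\ \le\ p(C^+)-p(C^-)\ \le\ \lfloor u(C^+)-\ell(C^-)\rfloor=:b_C .$$

**Classes of Cycle Bases.** Let $k=|A|-|V|+1$. Cycles $C_1,\dots,C_k$ form a *directed* cycle basis if their signed incidence vectors are linearly independent. The basis is

- *integral* if it generates all integer circulations over $\mathbb Z$;
- *fundamental* (often called weakly fundamental) if, in some order, every $C_i$ has an arc that lies on no earlier cycle;
- *strictly fundamental* if it consists of the cycles closed by the co-tree arcs of a spanning tree.

Each class contains the next one [12].

**Definition 1 (Width and Loss).** *The width of a basis $\mathcal C$ is $W(\mathcal C)=\prod_i(b_{C_i}-a_{C_i}+1)$. Its minima over the four classes are $W_{\rm dir}\le W_{\rm int}\le W_{\rm fund}\le W_{\rm tree}$. The loss of a width $W$ against a width $W'$ is $(W/W')^{1/k}$.*

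Write $\langle x\rangle=\max\{1,x\}$ and $\Pi(\mathcal C)=\prod_i\langle d(C_i)\rangle$.

**Lemma 1.** *In a feasible instance, $2^{-k}\Pi(\mathcal C)\le W(\mathcal C)\le 2^k\Pi(\mathcal C)$.*

*Proof.* The factor $b_C-a_C+1$ counts the integers in a closed interval of length $d(C)$. By feasibility it is positive. Hence it lies between $\max\{1,\lfloor d(C)\rfloor\}$ and $d(C)+1$. ∎

**Uniform Instances.** Our lower bounds use an arbitrary orientation of an undirected graph, with $\ell\equiv0$ and $u\equiv T/2$. These *uniform* instances are feasible, and their widths equal $\prod_i|C_i|$ up to a factor $2^{O(k)}$.

It suffices to prove these lower bounds for a sequence of cyclomatic numbers $k_s\to\infty$ with $\log k_{s+1}=O(\log k_s)$. Indeed, given a large $k$, take the largest $s$ with $k_s^2\le k$. Glue $\lfloor k/k_s\rfloor$ copies of the example and fewer than $\sqrt k$ triangles at one vertex. Every cycle stays in one part, so each minimum width is the product of the minima of the parts. As $\log k=\Theta(\log k_s)$, our bounds change only by a constant factor.

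## 3 A Graph with a Narrow Integral Cycle Basis

We start from an expander of large girth and repeatedly replace an edge by a path through nearby vertices. Each vertex inserted in this way creates one short cycle, which we add to the basis. These cycles will overlap so thoroughly that few of them, and few combinations of them, fit into one fundamental basis.

**The Initial Graph.** Let $s$ be a large integer, $\sigma=\lceil\ln s\rceil$ and $R=240s\sigma$. Asymptotic notation refers to $s\to\infty$.

We use the theorem of Lubotzky, Phillips and Sarnak [13]. Let $p,q\equiv1\pmod 4$ be distinct primes, with $q>2\sqrt p$ and $p$ a square modulo $q$. Then there is a simple $(p+1)$-regular graph $Y$ on $N=q(q^2-1)/2$ vertices with girth at least $2\log_pq$. All its eigenvalues except the largest have absolute value at most $2\sqrt p$.

Choose $p\in[s^{10},2s^{10}]$, and let $q$ be the least prime congruent to $1$ modulo $4p\lceil\exp(e^s)\rceil$. By quadratic reciprocity, $p$ is a square modulo $q$. By Linnik's theorem, $\ln N=\Theta(e^s)$. Put $r=p+1$. The girth of $Y$ exceeds
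$$g_0:=\lfloor \ln N/(2\ln r)\rfloor=\Theta(e^s/\sigma).$$

By Petersen's 2-factor theorem, $Y$ has a $\Delta_0$-regular spanning subgraph $F_0$ with $\Delta_0=2\lfloor r/(8s)\rfloor$. Let $X$ consist of the other edges, and let $P$ be the transition matrix of the random walk on $X$. Its entries are at most $2/r$, and its norm on $\mathbf 1^\perp$ is at most
$$\frac{2\sqrt p+\Delta_0}{r/2}\le\frac1s .$$
In particular, $X$ is connected and has diameter $O(\log N)$. Fix a breadth-first search tree $H$ of $X$. The vertex set and the edges of $X$ will never change.

**Stages.** We maintain an integral cycle basis, some of whose members are called *relators*. Homotopy always refers to the 2-complex obtained by attaching a disc along each relator.

**Definition 2 (Stage).** *A stage with parameters $\Delta,g$ is a loopless graph $X\cup F$, together with an integral cycle basis and its relators, that satisfies the following conditions. The edges of $F$ are called active.*

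- *(S1) $F$ has maximum degree at most $\Delta$, and $|F|\ge\Delta N/36$.*
- *(S2) Every active edge lies on a basis cycle, and every relator contains an active edge. At most $|F|$ basis cycles contain active edges. Each of them consists of a possibly trivial path of $H$ and $O(s^2R)$ further edges.*
- *(S3) Every cycle of length at most $g$ is null-homotopic.*

The graph $Y=X\cup F_0$, with the strictly fundamental basis of $H$ and no relators, is a stage with parameters $\Delta_0,g_0$.

**Refining a Stage.** Fix an integer $c\ge1$. For each active edge $a$, fix a direction $a=(x,y)$ and run $c$ random walks from $x$, called the *probes* of $a$. All probes are independent. A probe consists of $R$ rounds, followed by one step along a random edge of $X$. In each round it does the following.

1. It moves along a uniformly random edge of $X$.
2. It traverses one active edge at its current vertex, each with probability $1/\Delta$. With the remaining probability it stays.

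Let $S$ be the transition matrix of the second move. Then $S$, and also the transition matrix $M=(PS)^RP$ of a whole probe, are symmetric and doubly stochastic. A probe has at most $2R+1$ edges. Its *support* consists of its own edge $a$ and the active edges that it traverses.

We will retain some of the probes. If the retained probes $\omega_1,\dots,\omega_t$ of $a$ end in $z_1,\dots,z_t$, we replace $a$ by its *chain*, a walk $x,z_1,\dots,z_t,y$ of $t+1$ new active edges. Let $\varphi$ be the map on walks that replaces every old active edge by its chain.

The new basis consists of the images under $\varphi$ of the old basis cycles, where relators remain relators, and of one new relator for each retained probe. The relator of $\omega_i$ follows the chain of $a$ from $x$ to $z_i$, and returns along $\varphi(\omega_i)$.

**Lemma 2.** *Consider a stage, and suppose that $c\le s^2$, $c\Delta\le s^{12}$ and $200\le g\le\log_sN$. For large $s$, the probes can be chosen and retained such that the following hold.*

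- *(a) At least $c|F|/2$ probes are retained, and at most $4c\Delta$ of them end at any vertex.*
- *(b) All chains are paths, and the new basis is an integral cycle basis.*
- *(c) The support of a retained probe shares at most one edge with the support of any other probe, and at most one edge with any old relator.*
- *(d) If $B\subseteq F$ has at least $b=\lceil|F|/s\rceil$ edges, then fewer than $b$ probes traverse no edge of $B$.*
- *(e) Every cycle of the new graph of length at most $g'=\lfloor g/200\rfloor$ is null-homotopic.*

*Proof.* We begin with three estimates.

First, condition on the history of a probe before some round. Each vertex entered in that round equals a prescribed vertex with probability at most $2/r$. The same holds for the last step. A prescribed active edge is traversed in that round with probability at most $4/(r\Delta)$.

Second, at most $c\Delta$ probes start at each vertex. By double stochasticity, the expected number of probes at a given vertex at a given time is at most $c\Delta$. So in expectation at most $2c$ probes traverse a given active edge in a given round.

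Third, these two facts bound the expected number of supports that contain two given active edges by
$$2(c+2cR)\cdot R\cdot\frac{4}{r\Delta}=O(cR^2/r).\tag{1}$$

We discard a probe $\omega$ if one of the following five rules applies. All rules refer to the full sample.

*Rule 1: At least $4c\Delta$ other probes have the same endpoint as $\omega$.* By Markov's inequality, this has probability at most $1/4$.

*Rule 2: The probe $\omega$ belongs to an edge of an old basis cycle $Z$, and it ends at a vertex of $Z$ or at the endpoint of another probe of an edge of $Z$.* A path of $H$ is the union of two shortest paths of $X$, so any vertex has at most six $X$-neighbors on it. By (S2), only $O(cs^2R)$ further vertices are forbidden. The last step of $\omega$ therefore hits a forbidden vertex with probability $O(cs^2R/r)$. There are $O(|F|cs^2R)$ pairs $(Z,\omega)$. The expected fraction of probes discarded is thus $O(cs^4R^2/r)=o(1)$.

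*Rule 3: There is a repetition among the vertices of the walk $\omega$ and the endpoints of the other probes of the edges in its support.* Expose $\omega$ first and the other probes afterwards. The list has $O(cR)$ entries, so the probability is $O(c^2R^2/r)=o(1)$.

*Rule 4: The support of $\omega$ shares two edges with another support or with an old relator.* By (1), the first event has probability $O(cR^4/r)=o(1)$. There are at most $|F|$ old relators, each containing $O(s^4R^2)$ pairs of active edges. By (1) again, the second event discards an expected fraction $O(s^4R^4/r)=o(1)$.

*Rule 5: The probe $\omega$ occurs in a tour.* Here an *item* is an old edge or a probe, traversed in either direction. A *tour* is a closed walk composed of at most $2g'$ items, which uses at least $h=\lceil g/(4R+2)\rceil$ probes and no probe twice.

To count tours, fix the number $n$ of items and the type of each: edge of $X$, active edge, forward probe or backward probe. Distinct probes are independent. Hence the expected number of such tours is at most the trace of a product of $n$ matrices, namely $rP$, $\Delta S$ or $c\Delta M$ according to the type. The scalars are at most $s^{12}$. The product of the doubly stochastic matrices fixes $\mathbf 1$, and has norm at most $s^{-h(R+1)}\le s^{-g/4}$ on $\mathbf 1^\perp$. Its trace is therefore at most $1+Ns^{-g/4}\le2Ns^{-g/4}$. The expected number of probes discarded is at most
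$$\sum_{n\le2g'}n\,(4s^{12})^n\cdot2Ns^{-g/4}\le 2Ns^{26g'-g/4}=o(N)=o(c|F|).$$

Altogether, the expected fraction of discarded probes is at most $1/4+o(1)$. So (a) holds with probability at least $1/2-o(1)$. Rule 4 gives (c).

*Property (b).* By Rule 2, the images of the old basis cycles are simple. Since every active edge lies on such a cycle, all chains are paths. By Rule 3, the new relators are simple.

Modulo the new relators, the initial part of a chain up to $z_i$ equals $\varphi(\omega_i)$. Thus every new edge is congruent to an integer vector in the image of $\varphi$. As $\varphi$ preserves endpoints, every integer circulation is congruent to the image of an old integer circulation. Hence the new cycles generate all integer circulations. Their number is correct, because each retained probe adds one edge and one relator.

*Property (e).* Split a cycle $C$ of length at most $g'$ into edges of $X$ and maximal segments that lie within one chain. Two such segments of the same chain are vertex-disjoint, since $C$ is simple.

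The initial part of the chain of $a$ up to $x$, $z_i$ or $y$ is, respectively, trivial, homotopic to $\varphi(\omega_i)$, or equal to $\varphi(a)$. So each segment is homotopic to the image of at most two items. It follows that $C$ is homotopic to $\varphi(C')$, where $C'$ is a closed walk of at most $2g'$ items, whose probes are retained and distinct.

By Rule 5, $C'$ uses fewer than $h$ probes. Its length is thus at most $2g'+(2R+1)(h-1)\le g$. A closed walk decomposes into cycles and backtracks, so $C'$ is null-homotopic by (S3). Since $\varphi$ maps relators to relators, $C$ is null-homotopic as well.

*Property (d).* We use the hitting argument for expander walks [1]. Fix $B$ with $|B|=b$, and put $\beta=2b/(\Delta N)\ge1/(18s)$. Obtain $S_B$ from $S$ by deleting the transitions along $B$. This matrix is symmetric and has norm at most one. The entries of $S_B\mathbf 1$ lie in $[0,1]$ and have mean $1-\beta$.

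Let $J$ be the orthogonal projection onto $\mathbf 1$, and let $f$ be a unit vector. Then $\|JS_Bf\|^2\le\|S_B\mathbf 1\|^2/N\le1-\beta$. Therefore
$$\|PS_Bf\|^2\le\|JS_Bf\|^2+\tfrac14\|(I-J)S_Bf\|^2\le\tfrac34(1-\beta)+\tfrac14 .$$
The expected number of probes that avoid $B$ is at most
$$c\Delta\,\mathbf 1^{t}(PS_B)^R\mathbf 1\le c\Delta N e^{-3\beta R/8}\le36c|F|s^{-5}\le 36b/s^2 .$$
By independence, at least $b$ probes avoid $B$ with probability at most $(36b/s^2)^b/b!\le(108/s^2)^b$. There are at most $(3s)^b$ sets $B$. So (d) fails with probability $o(1)$, and some sample satisfies all five properties. ∎

**The Final Graph.** Apply Lemma 2 to $Y$ with $c=s^2$. The new set $F_1$ of active edges has maximum degree at most $\Delta_1=9s^2\Delta_0$, and
$$|F_1|\ge s^2|F_0|/2=\Delta_1N/36 .$$
The basis cycles with active edges are the $|F_0|$ old ones and the $|F_1|-|F_0|$ relators. The relators have length $O(s^2R)$. We have thus obtained a stage with parameters $\Delta_1$ and $g_1=\lfloor g_0/200\rfloor$.

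Apply Lemma 2 once more, with $c=\sigma$. This gives the final graph $G=X\cup F_2$, with $|F_2|\ge\sigma|F_1|/2$. All its cycles of length at most
$$g_2=\lfloor g_1/200\rfloor=\Theta(e^s/\sigma)$$
are null-homotopic. Relators created in the $j$-th refinement are said to have *level* $j$.

The cyclomatic number $k$ of $G$ satisfies $|F_2|\le k\le Ns^{O(1)}$. Since $|E(Y)|=O(s|F_0|)$, we have
$$\ln k=\Theta(e^s),\qquad |F_1|=O(k/\sigma),\qquad |F_0|=O(k/(s^2\sigma)),\qquad |E(Y)|=O(k/s).\tag{2}$$

**Lemma 3.** *The integral basis of $G$ satisfies $\prod_i|C_i|\le O(s\sigma^2)^k$.*

*Proof.* There are $O(k/s)$ cycles that stem from $Y$, each of length $O(e^s)$. There are $O(k/\sigma)$ relators of level one, each of length $s^{O(1)}$. Each of these two groups contributes a factor $2^{O(k)}$. The relators of level two have length $O(\sigma R)=O(s\sigma^2)$. ∎

## 4 Its Fundamental Cycle Bases Are Wide

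The short cycles of the basis just constructed are independent over every field. Hence no rank argument can exclude them from a fundamental basis, and we use homotopy instead.

For $j=1,2$, a *unit of level $j$* is the set of edges of $F_2$ that descend from one edge of $F_{j-1}$. The units of each level partition $F_2$. They have at most $m_1=(s^2+1)(\sigma+1)$ and $m_2=\sigma+1$ edges, respectively.

**Lemma 4.** *The active edges that a relator of level $j$ shares with another relator lie in a single unit of level $j$.*

*Proof.* The active edges of a relator lie in the units of the edges in its support. For two relators of the same level, the claim thus follows from Lemma 2(c). For different levels, Lemma 2(c) confines the common active edges to one unit of level two. This unit is contained in one unit of level one. ∎

**Definition 3 (Stopping Set).** *A nonempty set $Q\subseteq F_2$ is a stopping set if every relator that meets $Q$ does so in at least seven units of its own level.*

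**Lemma 5.** *A cycle that contains exactly one edge of a stopping set $Q$ is not null-homotopic.*

*Proof.* Suppose that such a cycle $C$ is null-homotopic. By van Kampen's lemma, it bounds a disc diagram. This is a finite, connected plane graph with an edge-preserving map to $G$, such that the outer boundary walk maps to $C$ and each inner face maps to a relator. A diagram with fewest faces is reduced: no two faces are mirror images across a common edge [14, Chapter V].

Call an edge of the diagram *marked* if it maps into $Q$. Exactly one side of exactly one marked edge lies on the outer face. In particular, some inner face has a marked edge.

Every other marked edge has inner faces on both sides. These faces are distinct, because relators are simple cycles. They also map to different relators. Otherwise they would be mirror images, since a relator contains each edge only once.

Consider the inner faces that have marked edges, and join two of them if they share a marked edge. This defines a nonempty simple planar graph, so some face has at most five neighbors. Let $\rho$ be its relator. Every edge of $\rho\cap Q$ is either the edge of $C\cap Q$, or lies on one of at most five other relators. By Lemma 4, the nonempty set $\rho\cap Q$ lies within six units of the level of $\rho$. This contradicts Definition 3. ∎

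Put $b_j=\lceil|F_{j-1}|/s\rceil$ and $\theta=b_1m_1+b_2m_2$. By (2), $\theta=O(k/s)$.

**Lemma 6.** *Every set $B\subseteq F_2$ with $|B|\ge7\theta$ contains a stopping set.*

*Proof.* Start with $Q=B$. While some relator meets $Q$ in at least one and at most six units of its level, remove its edges from $Q$. No relator is used twice. It suffices to show that $|Q|\ge\theta$ throughout.

Suppose that this holds before some removal. Then $Q$ meets at least $b_j$ units of level $j$. If a relator of level $j$ is disjoint from $Q$, its probe traverses none of the corresponding edges of $F_{j-1}$. By Lemma 2(d), there are fewer than $b_j$ such relators.

All relators used earlier are disjoint from $Q$. Including the present one, we have therefore used at most $b_j$ relators of level $j$, and each has removed at most $6m_j$ edges. So at least $7\theta-6\theta=\theta$ edges remain. ∎

**Theorem 1.** *For every sufficiently large $k$, there is a uniform, hence feasible, PESP instance with cyclomatic number $k$ and*
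$$\left(\frac{W_{\rm fund}}{W_{\rm int}}\right)^{1/k}=\Omega\!\left(\frac{\log k}{\log\log k\,(\log\log\log k)^3}\right).$$

*Proof.* Let $C_1,\dots,C_k$ be a fundamental basis of $G$, ordered such that $C_i$ has an edge $a_i$ on no earlier cycle. The edges $a_i$ are distinct. Let $B$ consist of those $a_i$ that are active and satisfy $|C_i|\le g_2$.

Suppose that $B$ contains a stopping set $Q$, and take the smallest $i$ with $a_i\in Q$. The cycle $C_i$ contains no $a_j$ with $j>i$, so it meets $Q$ exactly once. But $C_i$ is null-homotopic, because its length is at most $g_2$. This contradicts Lemma 5. By Lemma 6, we conclude that $|B|<7\theta$.

Hence at most $7\theta+|X|=O(k/s)$ cycles of the basis have length at most $g_2$. As $g_2=O(e^s)$, it follows that
$$\prod_i|C_i|\ge g_2^{\,k-O(k/s)}=\Omega(e^s/\sigma)^k .$$
By Lemma 3, the loss is $\Omega(e^s/(s\sigma^3))$. By (2), this is the claimed bound. Gluing, as in Section 2, extends it to all large $k$. ∎

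## 5 Algorithms

We now show that Theorem 1 is nearly tight. Throughout, the instance is feasible and $k\ge2$.

We first delete vertices of degree one and suppress vertices of degree two, adding up spans, for as long as possible. The resulting graph may have loops. It has minimum degree at least three, and therefore fewer than $3k$ arcs. The reduction preserves the cycles, their spans and the four classes of bases. By Lemma 1, it suffices to compare the values $\Pi(\mathcal C)$ in the reduced graph.

For an arc $a$ that lies on a cycle, let $Z_a$ be a cycle of minimum span through $a$. Put $\gamma_a=d(Z_a)$, so that $\gamma_a\ge d_a$.

**Lemma 7.** *For every spanning tree $H$ and every directed cycle basis $\mathcal C$, we have $\Pi(\mathcal C)\ge\prod_{a\notin H}\langle\gamma_a\rangle$.*

*Proof.* A circulation is determined by its values on the co-tree arcs. So the square matrix of the basis, restricted to these arcs, is regular. A nonzero term of its determinant assigns to each co-tree arc its own basis cycle through that arc. ∎

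**Fundamental Improvement from an Arbitrary Tree.** Berger's heuristic, as described in [12], takes a spanning tree $H$ and an order $a_1,\dots,a_k$ of its co-tree arcs. It chooses $C_i$ to be a cycle of minimum span through $a_i$ in $H\cup\{a_1,\dots,a_i\}$. The result is a fundamental basis. A spanning tree omits at most one arc from each suppressed path, so the runs of the heuristic are also preserved by our reduction.

Call $\lambda\ge1$ *admissible* if every subgraph with cyclomatic number $q\ge1$ and total span $w$ has a cycle of span at most $\lambda w/q$.

Bollobás and Szemerédi [6] proved that a graph with $n$ vertices and $n+t$ edges, $t\ge2$, has girth $O((n+t)\log t/t)$. By subdividing arcs and passing to a suitable component, some integer $\lambda=\Theta(\log k)$ is always admissible. In planar graphs $\lambda=2$ is admissible, as one sees by averaging over the bounded faces.

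The next proof uses the girth argument known from greedy spanners [3], simultaneously at all scales.

**Lemma 8.** *Let the graph have $m$ arcs, let $\lambda$ be admissible, and let $H^*$ be a spanning tree of minimum span. For every tree $H$ and every order, the fundamental improvement returns a basis with*
$$\Pi(\mathcal C)\le e^m\prod_{a\notin H^*}\langle\lambda d_a\rangle .$$

*Proof.* For $x>0$, define
$$n(x)=|\{i: d(C_i)>\lambda x\}|,\qquad f(x)=|\{a\notin H^*:d_a>x\}|,\qquad w(x)=\sum_{a:\,d_a\le x}d_a .$$

Let $G'$ consist of $H$ and the $n(x)$ arcs $a_i$ with $d(C_i)>\lambda x$. Its cycle space has dimension $n(x)$. Every cycle of $G'$ has span greater than $\lambda x$, since it was a candidate when its last co-tree arc was processed.

Let $G''$ consist of all arcs of span at most $x$. As $H^*$ contains a spanning forest of $G''$, the cycle space of $G''$ has codimension $f(x)$ in that of the whole graph.

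Thus $G'\cap G''$ has cyclomatic number $q\ge n(x)-f(x)$. If $q\ge1$, admissibility gives $\lambda x<\lambda w(x)/q$. In either case,
$$n(x)\le f(x)+w(x)/x .$$
Integrate this against $dx/x$ over $[1/\lambda,\infty)$. The left side gives $\ln\Pi(\mathcal C)$, and $f$ gives $\sum_{a\notin H^*}\ln\langle\lambda d_a\rangle$. In the last term, each arc of positive span contributes at most $d_a\int_{d_a}^\infty x^{-2}dx=1$. ∎

Since $\langle\lambda d_a\rangle\le\lambda\langle\gamma_a\rangle$ and $m<3k$, Lemmas 1, 7 and 8 give a guarantee that does not depend on the starting tree.

**Theorem 2.** *On a feasible instance, the fundamental improvement has loss $O(\log k)$ against $W_{\rm dir}$, for every spanning tree and every order. On planar graphs, its loss is $O(1)$.*

This fits the experiments in [12, Table 1]. There, the widths of six trees range from $10^{58.5}$ to $10^{88.4}$, while all improved widths lie between $10^{41.0}$ and $10^{43.2}$.

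**Choosing the Order.** To beat the logarithm, we postpone a set of arcs whose shortest cycles do not interfere with each other. Let $\lambda=\Theta(\log k)$ be admissible. The algorithm has the following steps.

1. Compute a spanning tree $H^*$ of minimum span. For $a\notin H^*$, compute $Z_a$ and $c_a=\lambda\langle\gamma_a\rangle/\langle\lambda d_a\rangle$.
2. For $j=1,\dots,k$ do
   - 2.1. Let $L$ consist of the $j$ co-tree arcs with smallest $c_a$, and let $S$ be the empty list.
   - 2.2. While $L\ne\emptyset$, append an arc $a\in L$ of minimum span to $S$, and delete all arcs of $Z_a$ from $L$.
   - 2.3. Run the fundamental improvement from $H^*$. Process the co-tree arcs outside $S$ first, and then the list $S$ in its order.
3. Return the narrowest of these bases.

**Theorem 3.** *On a feasible instance with rational data, this polynomial-time algorithm returns a fundamental cycle basis with loss $O(\log k/\log\log k)$ against $W_{\rm dir}$, as $k\to\infty$.*

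*Proof.* We may assume that $3\ln\lambda\le\sqrt\lambda$. Let $c$ be the geometric mean of the numbers $c_a$, and put $\Gamma=\prod_{a\notin H^*}\langle\gamma_a\rangle$. By Lemmas 1 and 7, it suffices to find a run with $\Pi(\mathcal C)\le O(\lambda/\ln\lambda)^k\,\Gamma$.

By Lemma 8, every run has $\Pi(\mathcal C)\le e^{3k}(\lambda/c)^k\Gamma$. We may therefore assume that $c<\ln\lambda$.

Let $c_{(j)}$ be the $j$-th smallest of the numbers $c_a$. The ratios $j/c_{(j)}$ have geometric mean $(k!)^{1/k}/c\ge k/(3c)$. Choose $j$ with $j/c_{(j)}\ge k/(3c)$. Then $c_{(j)}\le3c\le\sqrt\lambda$.

For an arc $a$ in the initial set $L$, we have $c_a<\lambda$. This implies $\langle\lambda d_a\rangle>1$, so $d_a>0$ and $\gamma_a\le c_ad_a$. Hence $Z_a$ has at most $c_{(j)}$ arcs of span at least $d_a$. Each pass of Step 2.2 thus deletes at most $c_{(j)}$ arcs, and $|S|\ge k/(3c)$.

For $a\in S$, no later arc of $S$ lies on $Z_a$. So $Z_a$ is available when $a$ is processed, and the cycle chosen for $a$ has span $\gamma_a$. The first part of Step 2.3 is a run on the graph without $S$, to which Lemma 8 applies. We obtain
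$$\Pi(\mathcal C)\le e^{3k}\Big(\frac\lambda c\Big)^k\,\Gamma\prod_{a\in S}\frac{c_a}{\lambda}\le e^{3k}\left(\frac{\lambda}{c\,\lambda^{1/(6c)}}\right)^k\Gamma .$$
Finally, $c\,\lambda^{1/(6c)}=c\exp(\ln\lambda/(6c))\ge(\ln\lambda)/6$. ∎

**Spanning Trees Alone.** No choice of a tree matches this guarantee. As for the linearized objective [2], hypercubes are hard examples.

**Proposition 1.** *For every sufficiently large $k$, some uniform instance has $(W_{\rm tree}/W_{\rm fund})^{1/k}=\Omega(\log k)$. Every feasible instance has $(W_{\rm tree}/W_{\rm dir})^{1/k}=O(\log k)$.*

*Proof.* The $n$-cube has $k=(n/2-1)2^n+1$. It has a fundamental basis of 4-cycles: take such a basis of one facet, and add the 4-cycles that join the edges of this facet to their copies in the opposite facet.

Now root any spanning tree, and fix an integer $t\ge1$. Cut the tree below all depths in a random residue class modulo $2t$. A tree path with at most $t$ edges survives with probability at least $1/2$.

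Each piece lies within Hamming distance $2t$ of its top vertex. So each of its vertices has at most $2t$ neighbors in the cube that are closer to this top vertex. At most $2t\,2^n$ edges of the cube therefore lie inside pieces. Consequently, at most $4t\,2^n$ edges have endpoints at tree distance at most $t$.

The $j$-th shortest cycle of the tree basis thus has length at least $j/2^{n+2}$. The product of all lengths is at least $k!/2^{(n+2)k}=\Omega(n)^k$. Gluing extends the bound to all large $k$.

For the upper bound we use Hajiaghayi's theorem [10]: a connected graph with $n$ vertices and positive edge lengths has a distribution on spanning trees that stretches every distance by $O(\log n)$ in expectation. By continuity, we may assume that all spans are positive. The reduced graph then has a tree $H$ whose cycles $C_a$ satisfy $\sum_{a\notin H}d(C_a)/d_a=O(k\log k)$. By the inequality of arithmetic and geometric means,
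$$\Pi(\mathcal C)\le O(\log k)^k\prod_{a\notin H}\langle d_a\rangle .$$
Lemmas 1 and 7 complete the proof. ∎

## 6 Conclusions

On feasible instances, the restriction to fundamental cycle bases costs a factor $\log k/(\log\log k)^{1+o(1)}$ of width per integer variable in the worst case. The lower bound applies to every algorithm that returns a fundamental basis, including all three heuristics of [12]. Within this class, the fundamental improvement with a suitable order has a nearly optimal guarantee, while spanning trees alone are asymptotically worse.

Two questions remain. The first is to close the gap of $(\log\log\log k)^3$ between Theorems 1 and 3. The second concerns the ratio $(W_{\rm int}/W_{\rm dir})^{1/k}$. Theorem 3 bounds it by $O(\log k/\log\log k)$, but we do not know whether it is unbounded.
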